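\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ov}{\overline}
\newcommand{\wto}{\xrightarrow[n]{\;w\;}}
\newcommand{\pto}{\xrightarrow[n]{\;p\;}}

\begin{document}
\title{A short proof of the limit theorem for generalized bivariate extremes with an independent random index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When observations can be lost, the size of a sample is naturally modelled by a random variable $\nu_n$. Suppose that $\nu_n$ is independent of the observations, and consider two upper extremes, of fixed ranks, among $m$-generalized order statistics with $m>-1$. The main theorem of Abd Elgawad, Elsawah, Qin and Yan (2017) links three conditions: the pair has a non-degenerate weak limit for non-random sample size, $\nu_n/n$ has a positive weak limit, and the randomly indexed pair converges to the corresponding mixture. Any two of them imply the third. We give a short, self-contained proof of this theorem, with two misprints in its statement corrected. Once the extremes are written as ratios of gamma sums, two implications follow from the law of large numbers and the inversion of a monotone function. The third holds because the gamma function has no zeros. The argument also covers lower-lower and lower-upper pairs, and corrects the limit stated for the latter.

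\medskip
\noindent{\bf Keywords:} Generalized order statistics; Bivariate extremes; Random index; Gamma sums; Weak convergence.
\end{abstract}

\section{Introduction}

Kamps (1995) defined generalized order statistics (GOS) in order to treat several models of ordered random variables (rv's) at once. We work with the subclass of $m$-GOS, with parameters $m>-1$ and $k>0$. The uniform $m$-GOS $U_{1:n},\dots,U_{n:n}$ have a joint density proportional to
\begin{equation}\label{density}
(1-p_n)^{k-1}\prod_{j=1}^{n-1}(1-p_j)^m,\qquad 0<p_1<\dots<p_n<1.
\end{equation}
The $m$-GOS based on an arbitrary distribution function (df) $F$ are $X_{j:n}=F^{-1}(U_{j:n})$, where $F^{-1}$ is the quantile function. Ordinary order statistics correspond to $m=0$, $k=1$. We write
\[
\ell=\frac{k}{m+1},\qquad R_j=\ell+j-1,\qquad \ov L_m=(1-F)^{m+1},\qquad L_m=1-\ov L_m .
\]
For a non-random sample size, the limit df's of one extreme $m$-GOS were obtained by Nasri-Roudsari (1996). Those of the upper-upper (u-u), lower-lower (l-l) and lower-upper (l-u) pairs were obtained by Barakat et al.\ (2014).

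Work on extremes with a random sample size $\nu_n$ falls into two groups.
\begin{enumerate}
\item The index is independent of the observations. See Barakat (1997) for bivariate extremes. Hashorva (2006) passes from fixed to random sample size through the regular variation of the normalizing constants. Korolev and Zeifman (2014) prove a general transfer theorem, with a partial converse under a tightness assumption.
\item The index may depend on the observations. See Barndorff-Nielsen (1964), Galambos (1987) and Silvestrov and Teugels (1998).
\end{enumerate}
Only the first case is considered here. The closest work is Abd Elgawad et al.\ (2017), cited below as AEQY, whose main result is their Theorem 2.1. Their proof starts from the fixed-size bivariate theory and obtains the direct implication by truncation and Riemann sums. The two converses use subsequences, Smirnov's inequalities, a proof of stochastic boundedness by contradiction, and two uniqueness arguments from Barakat (1997).

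The purpose of this paper is to prove that theorem without these ingredients. We use one exact formula, (\ref{exact}) below, in which $F$ and the normalizing constants enter only through a non-random threshold, and $\nu_n$ enters only through a denominator. The devices involved are classical. For $\ell=1$, Lemma \ref{rep} is the representation of uniform order statistics by exponential sums (Reiss, 1989), which LePage et al.\ (1981), among others, combined with the law of large numbers. For general $\ell$ it is the ordered Dirichlet law of fractional order statistics (Stigler, 1977), and is equivalent to the beta product representation of GOS (Cramer and Kamps, 2003). Recovering a scale mixing law by cancelling a Fourier transform goes back to Teicher (1961). Our contribution is to show that these devices give all three implications directly.

Besides the strong law of large numbers, Slutsky's lemma and L\'evy's continuity theorem, we use two textbook results.
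\begin{itemize}
\item \emph{P\'olya's theorem.} If df's on $\mathbb R^d$ converge weakly to a continuous df, then they converge uniformly. By a change of signs, the same holds for survival functions.
\item \emph{The extremal types theorem} (Gnedenko, 1943). If $L$ is a df, $a_n>0$, and $L^n(a_nx+b_n)$ converges weakly to a non-degenerate df, then the limit is of Fr\'echet, Weibull or Gumbel type.
\end{itemize}
The second serves only to identify the possible fixed-size limits. The symbols $\wto$ and $\pto$ stand for weak convergence and convergence in probability as $n\to\infty$. We write $\Gamma_a(\cdot)$ for the gamma df with shape $a$ and scale one, and $I_{\cdot}(a,b)$ for the beta df.

\section{Bivariate extreme $m$-GOS with an independent random index}

\subsection{The upper-upper extremes}

Fix ranks $r>s\ge1$ and constants $a_n>0$, $b_n$, and put $x_n=a_nx+b_n$, $y_n=a_ny+b_n$. Let $\nu_n$ be a non-negative integer-valued rv independent of the $m$-GOS. The fixed-size and random-size df's are
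\begin{equation}\label{defs}
\Phi_t(x,y)=P(X_{t-r+1:t}\le x,\ X_{t-s+1:t}\le y),\qquad
\Phi_{\nu_n}=\sum_{t\ge r}P(\nu_n=t)\,\Phi_t .
\end{equation}
Let $\mathcal U$ be the class of functions $u:\mathbb R\to[0,\infty]$ such that $e^{-u}$ is of one of the three extremal types. Equivalently, up to an increasing affine change of $x$, we have $u=\kappa^{m+1}$, where $\kappa(x)$ is one of
\[
x^{-\alpha}\ \ (x>0),\qquad (-x)^{\alpha}\ \ (x\le0),\qquad e^{-x}\ \ (x\in\mathbb R),
\]
with $\alpha>0$. The first function is extended by $\infty$ and the second by $0$. For $v,w\in[0,\infty]$ let
\[
\Omega(v,w)=
\begin{cases}
1-\Gamma_{R_s}(w), & v\le w,\\[4pt]
\displaystyle 1-\Gamma_{R_r}(v)-\frac1{\Gamma(R_r)}\int_v^\infty I_{w/\theta}(R_s,R_r-R_s)\,\theta^{R_r-1}e^{-\theta}\,d\theta, & v>w.
\end{cases}
\]

\begin{theorem}[AEQY]\label{main}
Let $u\in\mathcal U$, and let $H$ be a df with $H(+0)=0$. Any two of the following conditions imply the third:
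\begin{gather}
\Phi_n(x_n,y_n)\wto\Omega(u(x),u(y)),\tag{i}\\
P(\nu_n/n\le z)\wto H(z),\tag{ii}\\
\Phi_{\nu_n}(x_n,y_n)\wto\Psi(x,y)=\int_0^\infty\Omega(zu(x),zu(y))\,dH(z).\tag{iii}
\end{gather}
Moreover, if $\Phi_n(x_n,y_n)$ converges weakly to any non-degenerate df, then (i) holds for some $u\in\mathcal U$.
\end{theorem}

\begin{remark}
AEQY state (i) with an unspecified non-degenerate limit, which the last sentence of the theorem covers. They write it for $x\le y$ only. This is equivalent, since $\Phi_t(x,y)=\Phi_t(y,y)$ for $x\ge y$. Conditions (i) and (iii) must refer to the same $u$, because replacing $u$ by $cu$ and $H(z)$ by $H(cz)$ leaves $\Psi$ unchanged. AEQY also assume that $F$ has a density, so that $<$ and $\le$ are interchangeable in (\ref{defs}), and that $H$ is non-degenerate. We need neither assumption.
\end{remark}

\begin{remark}
Two misprints have been corrected. In AEQY the half-lines for the first two forms of $\kappa$ are interchanged. Also, their notation in (iii) reads literally as $(z\kappa)^{m+1}$, whereas their relations (2.9) and (2.12) use $z\kappa^{m+1}$, as we do. Example \ref{ex1} shows that the literal reading fails for $m\ne0$.
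\end{remark}

Let $S_j=E_1+\dots+E_j$, where $E_1$ has df $\Gamma_\ell$ and $E_2,E_3,\dots$ are standard exponential. Let $T$ have df $H$. We take all the $E_j$, $T$ and $\nu_n$ to be independent. Thus $S_j$ has df $\Gamma_{R_j}$.

\begin{lemma}\label{rep}
The vector $V_j=(1-U_{t-j+1:t})^{m+1}$, $1\le j\le t$, has the same law as the vector $S_j/S_{t+1}$, $1\le j\le t$.
\end{lemma}

\begin{proof}
Changing variables in (\ref{density}) shows that $(V_j)$ has density proportional to $v_1^{\ell-1}$ on $0<v_1<\dots<v_t<1$. The density of $(S_1,\dots,S_{t+1})$ is proportional to $\xi_1^{\ell-1}e^{-\xi_{t+1}}$ on $0<\xi_1<\dots<\xi_{t+1}$. The substitution $\xi_j=v_j\theta$, $\xi_{t+1}=\theta$, with Jacobian $\theta^t$, turns this into $v_1^{\ell-1}\theta^{\ell+t-1}e^{-\theta}$. Now integrate out $\theta$.
\end{proof}

Each of (ii) and (iii) forces $P(\nu_n\ge r)\to1$. For (iii), this is because $P(\nu_n\ge r)\ge\Phi_{\nu_n}(x_n,y_n)$ and $\Psi(\infty,\infty)=1$. We may therefore replace $\nu_n$ by $\max(\nu_n,r)$ and assume $\nu_n\ge r$. Put
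\[
u_n(x)=n\ov L_m(x_n),\qquad W_{j,n}=\frac{nS_j}{S_{\nu_n+1}} .
\]
The event $X_{t-j+1:t}\le x$ is the event $V_j\ge\ov L_m(x)$, so Lemma \ref{rep} gives
\begin{equation}\label{exact}
\Phi_{\nu_n}(x_n,y_n)=P\big(W_{r,n}\ge u_n(x),\ W_{s,n}\ge u_n(y)\big).
\end{equation}
Since $S_{t+1}/t\to1$ almost surely,
\begin{equation}\label{lln}
S_{\nu_n+1}/\nu_n\pto1\qquad\text{whenever}\qquad \nu_n\pto\infty .
\end{equation}

The limits have a form similar to (\ref{exact}). The ratio $S_s/S_r$ is a beta$(R_s,R_r-R_s)$ rv independent of $S_r$, so conditioning on $S_r$ gives $\Omega(v,w)=P(S_r\ge v,S_s\ge w)$. Hence
\[
\Psi(x,y)=Q(u(x),u(y)),\qquad\text{where}\quad Q(v,w)=P(S_r/T\ge v,\ S_s/T\ge w).
\]
Each marginal
\[
q_j(w)=P(S_j/T\ge w)=\int_0^\infty[1-\Gamma_{R_j}(zw)]\,dH(z)
\]
is a continuous, strictly decreasing bijection of $[0,\infty]$ onto $[0,1]$, and $Q(w,w)=q_s(w)$. In particular $Q$ and $\Psi$ are continuous, so (iii) means convergence at every point.

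\begin{lemma}\label{key}
Under (ii), condition (iii) is equivalent to
\begin{equation}\label{tail}
u_n(x)\to u(x)\quad\text{for every }x .
\end{equation}
Condition (i) is always equivalent to (\ref{tail}).
\end{lemma}

\begin{proof}
Assume (ii). Then $\nu_n\pto\infty$, so (\ref{lln}), independence and Slutsky's lemma give $(W_{r,n},W_{s,n})\wto(S_r/T,S_s/T)$. By P\'olya's theorem, (\ref{exact}) becomes
\[
\Phi_{\nu_n}(x_n,y_n)=Q(u_n(x),u_n(y))+o(1).
\]
Thus (\ref{tail}) implies (iii). Conversely, (iii) at $y=x$ gives $q_s(u_n(x))\to q_s(u(x))$, and applying $q_s^{-1}$ gives (\ref{tail}). The second assertion is the special case $\nu_n=n$, $T=1$ of the first.
\end{proof}

\noindent{\bf Proof of the implications (i)+(ii)$\Rightarrow$(iii) and (ii)+(iii)$\Rightarrow$(i).}
Under (ii), Lemma \ref{key} shows that (i) and (iii) are both equivalent to (\ref{tail}).\qed

\medskip
\noindent{\bf Proof of the implication (i)+(iii)$\Rightarrow$(ii).}
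By (i) we have (\ref{tail}). By (\ref{exact}) and (iii) at $y=x$, we have $P(W_{s,n}\ge u_n(x))\to q_s(u(x))$. Let $0<w'<w<w''<\infty$. Since $u$ takes every value in $(0,\infty)$, there are $x',x''$ with $u(x')=w'$ and $u(x'')=w''$. Then $u_n(x')<w<u_n(x'')$ for large $n$, so
\[
q_s(w'')\le\liminf_n P(W_{s,n}\ge w)\le\limsup_n P(W_{s,n}\ge w)\le q_s(w').
\]
Letting $w',w''\to w$ yields $W_{s,n}\wto S_s/T$. Hence, for each fixed integer $M\ge r$,
\[
P(\nu_n\le M)\le P(W_{s,n}/n\ge S_s/S_{M+1})\to0,
\]
because $W_{s,n}/n\pto0$ and $S_s/S_{M+1}$ is a fixed positive rv. So (\ref{lln}) applies, and $nS_s/\nu_n\wto S_s/T$. Taking characteristic functions of the logarithms and using independence, we get, for every real $\tau$,
\[
E\big[S_s^{-i\tau}\big]\,E\big[(\nu_n/n)^{i\tau}\big]\to E\big[S_s^{-i\tau}\big]\,E\big[T^{i\tau}\big].
\]
The common factor equals $\Gamma(R_s-i\tau)/\Gamma(R_s)$, which is never zero. Cancel it. L\'evy's continuity theorem then gives $\log(\nu_n/n)\wto\log T$, which is (ii).\qed

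\medskip
\noindent{\bf Proof of the last assertion.}
Take $\nu_n=n$ and $T=1$. The limit has a non-degenerate marginal $G$, belonging to a rank $j\in\{r,s\}$. As in Lemma \ref{key},
\[
P(X_{n-j+1:n}\le x_n)=q_j(u_n(x))+o(1).
\]
So at each continuity point of $G$ we have $u_n(x)\to u(x):=q_j^{-1}(G(x))$, and therefore
\[
L_m^n(x_n)=(1-u_n(x)/n)^n\to e^{-u(x)} .
\]
The function $e^{-u}$ is a non-degenerate df, being $G$ followed by an increasing homeomorphism of $[0,1]$. The extremal types theorem gives $u\in\mathcal U$. Hence $G=q_j\circ u$ is continuous and (\ref{tail}) holds. Lemma \ref{key} gives (i), and Theorem \ref{main} is proved.\qed

\begin{corollary}
Assume (ii), and let $u\in\mathcal U$. Then (\ref{tail}) is necessary and sufficient for each of (i) and (iii). For the given $H$, the limit in (iii) determines the limit in (i).
\end{corollary}

\begin{proof}
Use Lemma \ref{key} and the identity $u(x)=q_s^{-1}(\Psi(x,x))$.
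\end{proof}

\subsection{The lower-lower and lower-upper extremes}

The same argument gives the two companion theorems. Keep $u$ and $H$ as above, fix $c_n>0$ and $d_n$, and let $\rho$ be a function such that $x\mapsto\rho(-x)$ belongs to $\mathcal U$. The sum defining $\Phi_{\nu_n}$ now runs over $t\ge\max(r,s)$. In each theorem, the limit in (i) is the stated integrand at $z=1$.

\begin{theorem}\label{ll}
Let $1\le r<s$, $\Phi_t(x,y)=P(X_{r:t}\le x,X_{s:t}\le y)$, $x_n=c_nx+d_n$ and $y_n=c_ny+d_n$. Any two of (i)--(iii) imply the third when the integrand in (iii) is $\underline\Omega(z\rho(x),z\rho(y))$, where
\[
\underline\Omega(v,w)=\frac1{(r-1)!}\int_0^{\min(v,w)}\Gamma_{s-r}(w-\theta)\,\theta^{r-1}e^{-\theta}\,d\theta .
\]
\end{theorem}

\begin{theorem}\label{lu}
Let $r,s\ge1$, $\Phi_t(x,y)=P(X_{r:t}\le x,X_{t-s+1:t}\le y)$, $x_n=c_nx+d_n$ and $y_n=a_ny+b_n$. Any two of (i)--(iii) imply the third when the integrand in (iii) is
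\[
\Gamma_r(z\rho(x))\,[1-\Gamma_{R_s}(zu(y))].
\]
\end{theorem}

\noindent{\bf Proof of Theorems \ref{ll} and \ref{lu}.}
As before, we may assume $\nu_n\ge\max(r,s)$. Put $\rho_n(x)=nL_m(c_nx+d_n)$. In the representation of Lemma \ref{rep}, the event $X_{j:t}\le x$ becomes
\[
(S_{t+1}-S_{t+1-j})/S_{t+1}\le L_m(x).
\]
Permuting $E_2,\dots,E_{t+1}$ changes neither their joint law nor $S_{t+1}$. So the two numerators can be replaced by a pair that does not depend on $t$:
\[
(A,B)=
\begin{cases}
(S_{r+1}-S_1,\ S_{s+1}-S_1) & \text{in the (l-l) case, for } t\ge s,\\
(S_{s+r}-S_s,\ S_s) & \text{in the (l-u) case, for } t\ge r+s.
\end{cases}
\]
Thus (\ref{exact}) holds with $(A,B)$ in place of $(S_r,S_s)$, and with ``$\le\rho_n$'' in place of ``$\ge u_n$'' in each lower coordinate. In the (l-u) case there is an error of at most $P(\nu_n<r+s)$, which tends to zero under (ii). The stated integrands are $P(A\le z\rho(x),B\le z\rho(y))$ and $P(A\le z\rho(x),B\ge zu(y))$, respectively.

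Since $A$ and $B$ are gamma rv's, the df's of $A/T$ and $B/T$ are homeomorphisms of $[0,\infty]$ onto $[0,1]$. The proof of Lemma \ref{key} therefore applies, with each marginal inverted separately. It shows that (i), and also (iii) under (ii), is equivalent to $\rho_n\to\rho$ in the (l-l) case, and to $\rho_n\to\rho$ together with $u_n\to u$ in the (l-u) case.

The proof of (i)+(iii)$\Rightarrow$(ii) used only the second marginal. In the (l-u) case this marginal is the same as in Theorem \ref{main}. In the (l-l) case, pass to complementary events and replace $u_n,u,S_s,R_s$ by $\rho_n,\rho,B,s$.\qed

\medskip
The limit in Theorem \ref{lu} is a mixture of products. Theorem 2.3 of AEQY states the product of the two marginal mixtures instead. Example \ref{ex2} shows that this has to be changed.

\section{Illustrative examples}

In both examples $\nu_n$ is geometric on $\{1,2,\dots\}$ with mean $n$, so (ii) holds and $T$ is standard exponential.

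\begin{example}[exponential distribution]\label{ex1}
Let $F(x)=1-e^{-x}$ for $x\ge0$, $a_n=1/(m+1)$ and $b_n=a_n\log n$. Then $u_n(x)=\min(n,e^{-x})\to u(x)=e^{-x}$, and Theorem \ref{main} gives
\[
P(X_{\nu_n-s+1:\nu_n}\le x_n)\to P(T\le e^xS_s)=1-(1+e^x)^{-R_s}.
\]
For $s=1$ and $k=m+1$ this limit is $1/(1+u)$, whose derivative at $u=0$ is $-1$. Reading (iii) with $(z\kappa)^{m+1}$ would give $\int_0^\infty\exp(-z^{m+1}u-z)\,dz$, whose right derivative at $u=0$ is $-\Gamma(m+2)$. For $m>-1$ the two agree only when $m=0$.
\end{example}

\begin{example}[uniform distribution]\label{ex2}
Let $F$ be uniform on $(0,1)$, and take $m=0$ and $k=r=s=1$. For $y<0<x$, Theorem \ref{lu} gives
\[
P\big(nX_{1:\nu_n}\le x,\ n(X_{\nu_n:\nu_n}-1)\le y\big)\to E\big[(1-e^{-Tx})e^{Ty}\big]=\frac1{1-y}-\frac1{1+x-y}.
\]
At $(x,y)=(1,-1)$ the limit is $1/6$, while both marginal limits equal $1/2$. The common random index thus makes the minimum and the maximum asymptotically dependent.
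\end{example}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abd Elgawad, M. A., Elsawah, A. M., Qin, H. and Yan, T. (2017). Asymptotic generalized bivariate extreme with random index. arXiv:1701.04682.

Barakat, H. M. (1997). Asymptotic properties of bivariate random extremes. \emph{J. Statist. Plann. Inference} 61, 203--217.

Barakat, H. M., Nigm, E. M. and Abd Elgawad, M. A. (2014). Limit theory for bivariate extreme generalized order statistics and dual generalized order statistics. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 11, 331--340.

Barndorff-Nielsen, O. (1964). On the limit distribution of the maximum of a random number of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.} 15, 399--403.

Cramer, E. and Kamps, U. (2003). Marginal distributions of sequential and generalized order statistics. \emph{Metrika} 58, 293--310.

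Galambos, J. (1987). \emph{The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger, Malabar.

Gnedenko, B. V. (1943). Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.} 44, 423--453.

Hashorva, E. (2006). On the asymptotic distribution of certain bivariate reinsurance treaties. arXiv:math/0603719.

Kamps, U. (1995). \emph{A Concept of Generalized Order Statistics}. Teubner, Stuttgart.

Korolev, V. Yu. and Zeifman, A. I. (2014). On convergence of the distributions of random sequences with independent random indexes to variance-mean mixtures. arXiv:1410.1022.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 624--632.

Nasri-Roudsari, D. (1996). Extreme value theory of generalized order statistics. \emph{J. Statist. Plann. Inference} 55, 281--297.

Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer, New York.

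Silvestrov, D. S. and Teugels, J. L. (1998). Limit theorems for extremes with random sample size. \emph{Adv. in Appl. Probab.} 30, 777--806.

Stigler, S. M. (1977). Fractional order statistics, with applications. \emph{J. Amer. Statist. Assoc.} 72, 544--550.

Teicher, H. (1961). Identifiability of mixtures. \emph{Ann. Math. Statist.} 32, 244--248.

\endgroup
\end{document}
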